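# Self-Organized Interpolation in the Free Dynamics of Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ideal network introduced by Furtlehner, in which $N_f$ unconstrained feature functions follow the gradient flow of the expected loss while a ridge readout is refitted on each fresh batch of $N=\rho N_f$ samples. The target is bounded. The variance of the label noise is bounded above and below, and may depend on the input. We derive the dynamics in the limit $N\to\infty$, for well-conditioned initial features that overlap the target and satisfy moment and concentration conditions. For homogeneous noise we obtain Furtlehner's free dynamics, with one term corrected. For heterogeneous noise the features move toward the noisiest inputs.

Starting from whitened features, the limiting test error of the batch readout diverges with training time exactly when $1\le\rho\le1/\pi_+$, where $\pi_+$ is the probability of the highest noise level. For a continuously distributed noise level, the double descent peak therefore spreads over the whole under-parameterized phase. For finitely many levels and generic $\rho$ in this range, the error grows like the cube root of time, with an explicit constant. We also prove a finite-size inequality, valid for every feature map when $1<\rho<1/\pi_+$, which shows that approaching the optimal loss forces a large test error.

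## 1 Introduction

In the double descent picture [2], the test error of a weakly regularized regression peaks when the number $N_f$ of features equals the number $N$ of samples. For fixed features, random matrix theory (RMT) gives the whole curve [3, 4]. The under-parameterized side $\rho=N/N_f>1$ is its harmless part: fitting noise of variance $\sigma^2$ costs about $\sigma^2/(\rho-1)$ without regularization.

Furtlehner [1] asked what becomes of this picture when the features are learned. His ideal network has feature functions that evolve without architectural constraint, and a last layer that solves a ridge regression on the current batch. By assuming that RMT applies along the whole trajectory, he obtained an autonomous dynamical system. It has a fast stage, which aligns the features with the signal, and a slow stage, which reshapes their spectrum. The key assumption is that the ratio $\mathcal R$ between the test and train residuals of a sample is the same for almost all samples. Two questions remain open. Does learning preserve this property when the features are nonlinear functions? And does the slow stage end in features that generalize?

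We show that both answers depend on whether the label noise is homogeneous, for a simple reason. The readout absorbs a fraction of the noise of each sample, called its leverage, and the leverages in a batch sum to at most $N_f$. The loss is smallest when this budget goes to the noisiest samples. Training thus pushes the features toward a region of probability $1/\rho$, which receives $N_f$ samples per batch. On that region the regression sits at its interpolation threshold. For a continuously distributed noise level this happens however large $\rho$ is and however weak the heterogeneity, although no sample is ever reused.

Several ingredients are known for fixed features. Mourtada [6] relates the risk of least squares to the distribution of leverages. El Karoui [7] shows that fluctuating sample norms invalidate the usual Marchenko–Pastur equation. Holzmüller [5] proves that ridgeless regression has a peak at $N=N_f$ for every nondegenerate feature map, and further peaks can be produced by designing the data [8]. Here the peak is produced by training, at fixed $\rho>1$ and with a positive ridge penalty.

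Eliminating the last layer goes back to Golub and Pereyra [9] and underlies the two-timescale analyses [10, 11]. Unconstrained features are a standard model in the study of neural collapse [12, 13]. Other precise descriptions of feature learning concern a single gradient step [14] or particular solvable models [15, 16].

The two closest works are [17, 18]. Saunshi, Gupta and Hu [17] study a related objective, with linear features and homogeneous noise, and show that some of its near-minimizers generalize poorly. They leave open which ones training selects. Galashov et al. [18] observe experimentally that a readout refitted on small batches performs poorly, and propose a proximal correction. To our knowledge, neither the limit dynamics of the ideal network nor the divergence described above has been established before.

Section 2 defines the model. Section 3 proves an inequality between loss and test error for arbitrary features (Theorem 1). Section 4 derives closed macroscopic equations for the learning process (Theorem 2). Section 5 finds their long time behaviour for whitened initial features (Theorem 3). It also shows that, with finitely many noise levels, the test error becomes arbitrarily large without whitening (Theorem 4). The random matrix estimate that we need is proved in the Appendix.

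## 2 From neural networks to free feature functions

### 2.1 The ideal network

The input $x$ belongs to an arbitrary probability space, and

$$y=f(x)+\epsilon,\qquad |f|\le1,\qquad \mathbb E[\epsilon\,|\,x]=0,\qquad \mathbb E[\epsilon^2\,|\,x]=v(x).$$

We write $\pi$ for the law of the noise level $v(x)$ and $\langle\cdot\rangle$ for the average over $\pi$. The extreme points of its support are $0<v_-\le v_+<\infty$, and $\pi_+=\pi(\{v_+\})$. We read $1/\pi_+=\infty$ when $\pi_+=0$. Binary classification with the square loss is an example whenever $|f|$ stays away from $1$, since then $v=1-f^2$.

The law $\pi$ and the ratio $\rho$ are fixed. All other data may depend on $N$. The symbol $\lesssim$ hides constants independent of $N$.

A feature map is an element $F$ of $L^2(\mathbb R^{N_f})$, with norm $\|F\|^2=\mathbb E|F(x)|^2$. Its population matrix is $C=\mathbb E\,FF^t$. For a batch of $N$ independent samples, the loss and the learning process are

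$$\mathcal L[F]=\mathbb E\min_w\Big\{\frac12|w|^2+\frac{\alpha}{2N}\sum_{j=1}^N\big(y_j-w^tF(x_j)\big)^2\Big\},\qquad \dot F_t=-\nabla\mathcal L[F_t].\tag{2.1}$$

The gradient is taken in $L^2$. Equivalently, it is taken with respect to the coefficients of $F$ in a complete orthonormal basis. This is the model of [1, Section 4.1] before any RMT approximation.

Replacing $F$ by $\sqrt\alpha F$, $t$ by $\alpha^2t$ and $\mathcal L$ by $\mathcal L/\alpha$ removes $\alpha$ and leaves the predictions unchanged. **We set $\alpha=1$ throughout.**

Let $Y$ be the matrix with rows $F(x_j)^t/\sqrt N$. Put $R=(\mathbb I+YY^t)^{-1}$, $\Sigma=\operatorname{diag}(v(x_j))$ and $\mathbf f=(f(x_j))_j$. The vector of train residuals is $Ry$ and the readout is $Y^tRy/\sqrt N$. By the envelope theorem, $\dot F(x)$ is the conditional mean, given $x_1=x$, of the first residual times the readout. Averaging over the noise gives

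$$\dot F=U+\frac VN,\qquad U(x)=\frac1{\sqrt N}\mathbb E\big[Y^tR\,\mathbf f\mathbf f^tR\,\mathbf e_1\,\big|\,x_1=x\big],\qquad V(x)=\sqrt N\,\mathbb E\big[Y^tR\,\Sigma R\,\mathbf e_1\,\big|\,x_1=x\big],\tag{2.2}$$

where $\mathbf e_1$ is the first basis vector.

**Lemma 1.** *The flow (2.1) has a unique global solution. For all $F,F'$,*

$$|V(x)|\le v_+\sqrt N,\qquad \mathbb E\,VV^t\preceq v_+^2\,\mathbb I,\qquad \|V[F]-V[F']\|\lesssim\|F-F'\|.$$

*Along the flow, $|F_t(x)|^2\le|F_0(x)|^2+(1+v_+)t/2$ almost everywhere.*

*Proof.* Up to signs, $R$, $RY$ and $(\mathbb I+Y^tY)^{-1}$ are blocks of the inverse of

$$\mathbb I+\begin{pmatrix}0&Y\\-Y^t&0\end{pmatrix}.$$

The second matrix is skew-symmetric, so these blocks have operator norm at most one. By the resolvent identity they are $\sqrt2$-Lipschitz in $Y$ for the Frobenius norm.

Hence $Y^tR\Sigma R$ has norm at most $v_+$ and is Lipschitz in $Y$. The three bounds follow from Jensen's inequality, the exchangeability of the samples, and $\mathbb E\|Y-Y'\|_{\rm Fr}^2=\|F-F'\|^2$. The same argument shows that $U$ is Lipschitz, which gives existence and uniqueness.

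Finally, let $\varrho=(Ry)_1$. The fitted value at $x_1$ is $y_1-\varrho$, so

$$\partial_t|F(x)|^2=2\,\mathbb E[\varrho(y_1-\varrho)\,|\,x_1=x]\le\tfrac12\mathbb E[y^2\,|\,x].\qquad\square$$

### 2.2 Test-train error ratio and leverage

Single out the first sample. Write $\phi_j=F(x_j)$, $\phi=\phi_1$ and $v=v(x_1)$, and define

$$G=\Big(\mathbb I+\frac1N\sum_{j\ge2}\phi_j\phi_j^t\Big)^{-1},\qquad B=\frac1N\sum_{j\ge2}v(x_j)\phi_j\phi_j^t,$$

$$\hat q=\frac{\phi^tG\phi}N,\qquad \hat p=\frac{\phi^tGBG\phi}N,\qquad \hat h=\frac{\hat q}{1+\hat q}=1-R_{11}.$$

The number $\hat h$ is the leverage of the sample. With $G^+=(\mathbb I+Y^tY)^{-1}$, the leverages of the batch sum to $N_f-\operatorname{Tr}G^+$. The unused leverage is therefore

$$\hat k:=\frac1\rho-\mathbb E\hat h=\frac1N\mathbb E\operatorname{Tr}G^+\ge0.\tag{2.3}$$

Let $w$ and $w_-$ be the readouts fitted with and without the first sample, and let $r$ and $e$ be their residuals on that sample. For any labels, the Sherman–Morrison formula gives

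$$e=(1+\hat q)\,r,\qquad w=w_-+\frac rNG\phi.\tag{2.4}$$

Thus $1+\hat q$ is the ratio $\mathcal R$ of [1].

From now on $w,w_-,r,e$ refer to the *noiseless* labels $f(x_j)$. In particular $|w|,|w_-|\le1$. We define the test error as the mean squared error on the first sample of the readout fitted to the other $N-1$ noisy samples. Averaging over the noise,

$$E_{\rm test}(x)=v(x)+\mathbb E[e^2+\hat p\,|\,x_1=x],\qquad E_{\rm test}=\mathbb E\,E_{\rm test}(x),\qquad E_{\rm train}=\mathbb E\frac{e^2+v+\hat p}{(1+\hat q)^2},\tag{2.5}$$

$$\mathcal L=\mathcal L_f+\tfrac12\mathbb E[v(1-\hat h)],\qquad \mathcal L_f=\tfrac12\mathbb E[|w|^2+r^2]=\tfrac12\mathbb E[f(x_1)r].\tag{2.6}$$

The noise contribution to the leave-one-out readout has conditional covariance $GBG/N$. Applying (2.4) to the noise therefore gives

$$U=-\nabla\mathcal L_f=\mathbb E[r\,w\,|\,x_1],\qquad V=\mathbb E\Big[\frac{v+\hat p}{(1+\hat q)^2}G\phi-\frac{GBG\phi}{1+\hat q}\,\Big|\,x_1\Big].\tag{2.7}$$

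## 3 Loss and test error for arbitrary features

For $\rho>1$, choose a threshold $v_*$ such that $\pi(v>v_*)\le1/\rho\le\pi(v\ge v_*)$, and put

$$\mathcal L_*=\frac12\Big(\langle\min(v,v_*)\rangle-\frac{v_*}\rho\Big),\qquad A=\Big\langle\sqrt{(v-v_*)_+}\Big\rangle.$$

For $\rho\le1$ put $\mathcal L_*=0$. This is the loss obtained by fitting the signal perfectly and absorbing all the noise of the noisiest fraction $\min(1,1/\rho)$ of the samples. Note that $A>0$ when $1<\rho<1/\pi_+$.

**Theorem 1.** *Let $1<\rho<1/\pi_+$. There is a constant $\kappa>0$, depending only on $\rho$ and $\pi$, such that for every $N\ge2$ and every feature map $F\in L^2$,*

$$\mathcal L[F]\ge\mathcal L_*\qquad\text{and}\qquad E_{\rm test}[F]\ge\frac{\kappa}{\mathcal L[F]-\mathcal L_*+1/N}.$$

The theorem applies to any architecture and any optimizer. A large leverage alone does not prove it, because a strongly over-parameterized regression has leverages close to one and small variance. We must also use the fact that little leverage is left unused. Let

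$$\hat p_1=\frac1N\phi^t(G-G^2)\phi=\sum_{j\ge2}\Big(\frac{\phi^tG\phi_j}N\Big)^2,\qquad d=\frac{|G\phi|^2}{N(1+\hat q)}=1-\frac{1+\hat p_1}{1+\hat q}\in[0,1].$$

Note that $\hat p\ge v_-\hat p_1$. The next lemma is a version of the Welch bound [19] in the metric defined by the resolvent.

**Lemma 2.** *For every $F$, we have $\mathbb Ed\le8\big((\hat k+1/N)\,\mathbb E\hat p_1\big)^{1/2}$.*

*Proof.* Let $G'$ be the resolvent without samples 1 and 2. For $i=1,2$ put

$$q_i=\frac{\phi_i^tG'\phi_i}N,\qquad \xi_i=\frac{G'^{1/2}\phi_i}{\sqrt{N(1+q_i)}},\qquad \chi=\xi_1^t\xi_2.$$

Then $|\xi_i|\le1$ and $G=G'^{1/2}(\mathbb I-\xi_2\xi_2^t)G'^{1/2}$. Consequently

$$\frac{\phi_1^tG\phi_2}N=\chi\sqrt{\frac{1+q_1}{1+q_2}},\qquad 1+\hat q=(1+q_1)(1-\chi^2),\qquad (1-\chi^2)\,d=\big|G'^{1/2}(\xi_1-\chi\xi_2)\big|^2.$$

Square the first identity, exchange the two samples, and use $a+a^{-1}\ge2$. This gives $\mathbb E\hat p_1\ge(N-1)\mathbb E\chi^2$. The last identity gives $d\le2\xi_1^tG'\xi_1+3\chi^2$.

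Let $M=\mathbb E[\xi_1\xi_1^t\,|\,G']$. Given $G'$, the vectors $\xi_1,\xi_2$ are independent with the same law, so $\mathbb E\chi^2=\mathbb E\|M\|_{\rm Fr}^2$. Removing a sample raises the trace of the resolvent by at most one, so $\mathbb E\|G'\|_{\rm Fr}^2\le\mathbb E\operatorname{Tr}G'\le N\hat k+2$. By Cauchy–Schwarz,

$$\mathbb E\,\xi_1^tG'\xi_1=\mathbb E\operatorname{Tr}G'M\le\sqrt\eta,\qquad \eta:=\frac{N\hat k+2}{N-1}\,\mathbb E\hat p_1.$$

Thus $\mathbb Ed\le\min(1,2\sqrt\eta+\tfrac32\eta)\le4\sqrt\eta$, and $\eta\le4(\hat k+1/N)\mathbb E\hat p_1$. $\square$

*Proof of Theorem 1.* Treating $v>v_*$ and $v\le v_*$ separately and using (2.3), we find

$$\mathbb E[v(1-\hat h)]-2\mathcal L_*=\mathbb E[(v-v_*)_+(1-\hat h)]+\mathbb E[(v_*-v)_+\hat h]+v_*\hat k.\tag{3.1}$$

The three terms are nonnegative. By (2.6), each is at most $\Delta:=2(\mathcal L-\mathcal L_*)$, and in particular $\Delta\ge0$.

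The definition of $d$ gives $1\le d+\sqrt{(1+\hat p_1)(1-\hat h)}$. Multiply by $\sqrt{(v-v_*)_+}$ and average. With $P=1+\mathbb E\hat p_1$, Lemma 2 and Cauchy–Schwarz yield

$$A\le8\sqrt{v_+P\,(\Delta/v_*+1/N)}+\sqrt{P\Delta}.$$

Hence $P(\Delta+1/N)\gtrsim1$. Since $E_{\rm test}\ge v_-P$, the theorem follows. $\square$

## 4 Learning dynamics of the features

### 4.1 Macroscopic equations

We work in an eigenbasis of the initial population matrix and assume the following, for a fixed constant $K$.

**Hypothesis (H).** We have $F_0=(\sqrt{c_a(0)}\,\psi_a)_a$, with $\mathbb E\psi\psi^t=\mathbb I$ and $K^{-1}\le c_a(0)\le K$. Moreover:

1. $\mathbb E(\zeta^t\psi)^4\le K$ for all unit vectors $\zeta$, and $\mathbb E\big[|\psi|^2\,\mathbf 1_{|\psi|^2>KN_f}\big]\to0$.
2. $\sup_{\|M\|\le1}\mathbb E|\psi^tM\psi-\operatorname{Tr}M|=o(N)$.
3. Either $f=0$ or $|\mathbb E[fF_0]|\ge K^{-1}$.

Condition 2 is a concentration assumption of the kind used by Bai and Zhou [20]. Conditions 1 and 2 hold, by Gaussian concentration and the Poincaré inequality, whenever $x$ is standard Gaussian and $\psi$ is Lipschitz uniformly in $N$. Nothing is assumed about the features at positive times, and no independence is required between $\psi$, $f$ and $v$.

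The macroscopic state is a *profile*: a family of positive continuous functions $s_a(v)$ on $[v_-,v_+]$. It describes the squared amplitude of feature $a$ on the inputs of noise level $v$, through the feature map

$$\Psi(x)=\big(\sqrt{s_a(v(x))}\,\psi_a(x)\big)_a.$$

Write $[z]=N^{-1}\sum_az_a$. To a profile we associate numbers $g_a,\theta_a$ and functions $q,p,h,u,\omega_a$ of $v$ by

$$\frac1{g_a}=1+\Big\langle\frac{s_a}{1+q}\Big\rangle,\qquad q=[sg],\qquad h=\frac q{1+q},\qquad \omega_a=s_ag_a(1-h),\tag{4.1}$$

$$\theta_a=\langle\omega_au\rangle,\qquad p=[sg\theta],\qquad u=\frac{v+p}{1+q}=(1-h)v+[\omega\theta].\tag{4.2}$$

Equation (4.1) is the usual self-consistent equation for a variance profile [21, 22]. The map that it defines on $\log g$ is a contraction in the sup norm, with ratio at most $\max s/(1+\max s)$. It therefore has a unique positive solution, which depends smoothly on $s$. This solution satisfies

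$$[\omega]=h,\qquad \langle\omega_a\rangle=1-g_a,\qquad k:=[g]=\frac1\rho-\langle h\rangle.\tag{4.3}$$

It follows that (4.2) is an affine contraction for $\theta$, with a unique solution, and that $0\le\theta_a,u\le v_+$.

In the slow time $\tau=t/N_f$, the macroscopic equation is

$$\boxed{\ \partial_\tau s_a(v)=\frac2\rho\,\omega_a(v)\,\big(u(v)-\theta_a\big),\qquad s_a(v)\big|_{\tau=0}=c_a(0).\ }\tag{4.4}$$

Equivalently, $\partial_\tau\log s_a=2\Gamma_a/\rho$, where $\Gamma_a=g_a(1-h)(u-\theta_a)$. Since $|\Gamma_a|\le v_+$, the solution is global.

Call a profile *regular* if the functions $\log s_a$ are bounded and Lipschitz, uniformly in $a$ and $N$. The function $\Gamma_a$ depends on $v$ only through $v$, $q(v)$ and $p(v)$. Gronwall's lemma thus shows that the solution of (4.4) is regular on bounded intervals of $\tau$.

At $\tau=0$ the function $q$ is constant, and $\Lambda=1/(1+q)$ is the effective coupling of [1]. Let $\tilde F_t$ be the gradient flow, started at $F_0$, of the population ridge loss

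$$\ell[F]=\min_w\Big\{\frac12|w|^2+\frac\Lambda2\mathbb E\big(f-w^tF\big)^2\Big\}.$$

**Theorem 2.** *Assume (H), and let $N\to\infty$.*

*(a) For every fixed $t_0$, $\ \sup_{t\le t_0}\|F_t-\tilde F_t\|\to0$.*

*(b) Let $t=\tau N_f$ and let $\Psi_\tau$ be given by the solution of (4.4). Uniformly for $\tau$ in bounded intervals,*

$$N^{-1}\|F_t-\Psi_\tau\|^2+\mathbb E|\hat q-q(v)|+\mathbb E|\hat p-p(v)|\to0.$$

*(c) Uniformly for $\tau$ in compact subsets of $(0,\infty)$, we have $\mathbb E\big|E_{\rm test}(x)-v(x)-p(v(x))\big|\to0$ and*

$$E_{\rm test}=\langle v+p\rangle+o(1),\qquad E_{\rm train}=\Big\langle\frac{v+p}{(1+q)^2}\Big\rangle+o(1),\qquad \mathcal L=\tfrac12\langle v(1-h)\rangle+o(1).$$

Written in singular value coordinates, the flow in (a) is the microscopic system of [1, Section 4.1] with $\Lambda$ frozen and its explicit $1/N$ term omitted. For homogeneous noise $v=\sigma^2$, equation (4.4) becomes

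$$\frac{dc_a}{dt}=\frac{2\Lambda^2c_a}{(1+\Lambda c_a)^2}\,\frac{\mathcal E}N,\qquad \mathcal E=\frac{\rho\,\sigma^2}{\rho-\mathcal Q},\qquad \mathcal Q=\frac1{N_f}\sum_a\Big(\frac{\Lambda c_a}{1+\Lambda c_a}\Big)^2,$$

where $c_a=s_a$ and $\Lambda$ now follows the spectrum. This is the slow equation of [1], with one correction: it contains the full test error $\mathcal E$ where [1] has only the bias. For heterogeneous noise, the single ratio $\mathcal R$ is replaced by the function $1+q(v)$.

The proof uses the following lemma, established in the Appendix.

**Lemma 3.** *Assume (H). For a regular profile, $\|V[\Psi]-\Gamma\Psi\|=o(\sqrt N)$, where $\Gamma=\operatorname{diag}(\Gamma_a(v(x)))$. If $\|F-\Psi\|=o(\sqrt N)$, the quantities computed from $F$ satisfy $\mathbb E|\hat q-q(v)|+\mathbb E|\hat p-p(v)|\to0$. Both statements are uniform over profiles with the same regularity bounds.*

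### 4.2 The fast stage

We prove (a), together with

$$\lim_{t_0\to\infty}\ \limsup_{N\to\infty}\ \mathcal L_f[F_{t_0}]=0.\tag{4.5}$$

Fix $t_0$. In the first two steps, $t\le t_0$ and constants may depend on $t_0$.

*Moment bounds.* Energy dissipation gives $\|F_t-F_0\|^2\le t\,\mathcal L[F_0]\lesssim1$. By Lemma 3, $1/(1+\hat q)-\Lambda\to0$ in probability.

Let $K_t=\sup_{|\zeta|=1}\|\zeta^tF_t\|_{L^4}$, which is finite by Lemma 1. Since $w_-$ is independent of $x_1$,

$$\|\zeta^tU\|_{L^4}\le\|e\|_{L^4}\le1+K_t.$$

Also $|V|/N\lesssim N^{-1/2}$, so Gronwall's lemma gives $K_t\lesssim1$. By Hölder's inequality, $\|r-\Lambda e\|_{L^2}\to0$. Finally $|w-w_-|\le\min(2,|e||\phi|/N)$, so $\|w-w_-\|_{L^4}\to0$.

*Identification of the velocity.* Put $\bar w=\mathbb Ew_-$. The preceding bounds and (2.7) give, in $L^2$,

$$U=\Lambda\,\mathbb E[e\,w_-\,|\,x_1]+o(1)=\Lambda(f-\bar w^tF)\,\bar w-\Lambda\operatorname{Cov}(w_-)F+o(1).$$

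By (2.4) and the bound on $K_t$, removing one more sample changes $\zeta^tw_-$ by $O(1/N)$ in $L^2$. The Efron–Stein inequality gives $\|\operatorname{Cov}(w_-)\|\lesssim1/N$, so the covariance term has norm $O(N^{-1/2})$.

Let $Z=\mathbb E[fF]$. The normal equation of the ridge regression gives

$$\mathbb Ew=\mathbb E[r\phi]=\Lambda(Z-C\bar w)+o(1).$$

Hence $\bar w=w_\ell+o(1)$, where $w_\ell=\Lambda(\mathbb I+\Lambda C)^{-1}Z$ is the minimizer in the definition of $\ell$. Since $-\nabla\ell=\Lambda(f-w_\ell^tF)w_\ell$ and $2\ell=\Lambda(\mathbb Ef^2-Z^tw_\ell)$, we obtain

$$\|\dot F_t+\nabla\ell[F_t]\|\to0,\qquad \mathcal L_f[F_t]-\ell[F_t]\to0.$$

The gradient $\nabla\ell$ is bounded and Lipschitz uniformly in $N$. This follows from the block matrix argument of Lemma 1, with $F$ viewed as a Hilbert–Schmidt operator from $\mathbb R^{N_f}$ to $L^2$. Gronwall's lemma proves (a), and shows that $\mathcal L_f[F_{t_0}]=\ell[\tilde F_{t_0}]+o(1)$.

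*Decay of $\ell$.* We may assume $f\ne0$. Along $\tilde F_t$ the loss $\ell$ decreases, so $Z^tw_\ell$ increases. By condition 3 of (H), $1\lesssim Z^tw_\ell\le1$ at all times.

We have $\dot Z=2\ell\,w_\ell$, which gives $|Z|^2\lesssim1+t$. Therefore

$$-\dot\ell=\|\nabla\ell\|^2\ge|\dot Z|^2\ge4\ell^2\frac{(Z^tw_\ell)^2}{|Z|^2}\gtrsim\frac{\ell^2}{1+t}.$$

Thus $\ell[\tilde F_t]\lesssim1/\log(1+t)$, uniformly in $N$ and $t$. This proves (4.5).

### 4.3 The slow stage

Fix $T$ and let $t\le TN_f$. Constants may now depend on $T$, but not on $t_0$. The signal force $U$ acts for a time of order $N$, and we must show that its cumulative effect is negligible.

On the set $|\psi|^2\le KN_f$, Lemma 1 gives $\hat q\lesssim1$, so $e^2\lesssim r^2$. On its complement, $e^2\le2+2|\phi|^2\lesssim|\psi|^2$. By condition 1 of (H),

$$\mathbb Ee^2\lesssim\mathcal L_f+o(1).\tag{4.6}$$

Next, (2.4) gives

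$$\mathbb E\,U^tV=\mathbb E\big[r\,w_-^tV(x_1)\big]+\frac1N\mathbb E\big[r^2\,V(x_1)^tG\phi\big].$$

We have $\mathbb Er^2\le2\mathcal L_f$. We also have $\mathbb E|w_-|^2\le2\mathcal L_f$, since removing a sample lowers the minimum in (2.1). As $w_-$ is independent of $x_1$ and $\mathbb EVV^t\preceq v_+^2\mathbb I$, the first term is $O(\mathcal L_f)$. Since $|G\phi|^2\le N\hat q$, the second is at most $v_+\mathbb E[r^2\sqrt{\hat q}]\le v_+\mathbb Ee^2$ in absolute value. Consequently

$$\frac d{dt}\mathcal L_f+\|U\|^2=-\frac1N\mathbb E\,U^tV\lesssim\frac{\mathcal L_f+o(1)}N.$$

Gronwall's lemma yields

$$\sup_{t_0\le t\le TN_f}\mathcal L_f[F_t]+\int_{t_0}^{TN_f}\|U\|^2dt\lesssim\mathcal L_f[F_{t_0}]+o(1).$$

Let $N\to\infty$ and then $t_0\to\infty$. By (4.5), Cauchy–Schwarz and $\|U\|\le1$, we obtain for every $\tau_0>0$

$$\int_0^{TN_f}\|U\|\,dt=o(\sqrt N),\qquad \sup_{\tau_0N_f\le t\le TN_f}\mathcal L_f[F_t]\to0.\tag{4.7}$$

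In the original time, (4.4) reads $d\Psi/dt=\Gamma\Psi/N$. Lemmas 1 and 3 and (4.7) give

$$\|F_t-\Psi_{t/N_f}\|\lesssim o(\sqrt N)+\frac1N\int_0^t\|F_{t'}-\Psi_{t'/N_f}\|\,dt'.$$

So this distance is $o(\sqrt N)$, and Lemma 3 proves (b). Part (c) follows from (2.5), (2.6), (4.6) and (4.7). $\square$

## 5 Long time behaviour

We now study (4.4). A dot denotes $\partial_\tau$, and constants do not depend on $\tau$. Put

$$\mathcal E=\langle v+p\rangle,\qquad L=\langle v(1-h)\rangle,\qquad c_a=\langle s_a\rangle,\qquad \mathcal D=\langle(1-h)|v-u|\rangle.$$

By Theorem 2, $\mathcal E$ is the limiting test error and $L/2$ is the limiting loss. Equations (4.2) and (4.3) give

$$\langle\omega_a(u-\theta_a)\rangle=g_a\theta_a,\qquad [\omega(u-\theta)]=(1-h)(v-u),\tag{5.1}$$

and therefore

$$\dot c_a=\frac2\rho g_a\theta_a,\qquad \frac d{d\tau}[c^2]=\frac4\rho\langle p\rangle.\tag{5.2}$$

To find $\dot L$, we compute $\langle[(u-\theta)\dot\omega]\rangle$ in two ways. By (4.3), it equals $\langle u\dot h\rangle+[\theta\dot g]$. By differentiating $\omega_a=s_ag_a(1-h)$ and using (5.1), it also equals

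$$\big\langle[\omega(u-\theta)\dot s/s]\big\rangle+[\theta\dot g]-\langle(v-u)\dot h\rangle.$$

It follows that $\dot L=-\frac\rho2\langle[\dot s^2/s]\rangle$. Since $\mathcal D=\frac\rho2\langle|[\dot s]|\rangle$, Cauchy–Schwarz gives

$$\int_0^\infty\frac{\mathcal D^2}{[c]}\,d\tau\le\frac{\rho\,v_+}2.\tag{5.3}$$

### 5.1 The one-level case

Suppose that the initial features are whitened, so that all $c_a(0)$ equal one fixed positive number. The index $a$ and the size $N$ then disappear, and (4.1)–(4.4) become

$$\dot s=2h(1-h)(v-\theta),\qquad h=\frac{ks}{1+ks},\qquad \langle h\rangle+k=\frac1\rho,\qquad \theta=\frac{\langle v\,h(1-h)\rangle}{\langle h(1-h)\rangle+k}.\tag{5.4}$$

The features grow where the noise level exceeds $\theta$ and shrink elsewhere. We also have

$$q=ks,\qquad p=\theta q,\qquad \dot c=2k\theta,\qquad \mathcal D=\langle h(1-h)|v-\theta|\rangle\ge k\theta.\tag{5.5}$$

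By comparison of scalar differential equations, $s$ and $h$ are nondecreasing in $v$.

**Theorem 3.** *For the system (5.4), as $\tau\to\infty$, we have $L\to2\mathcal L_*$ and*

$$\mathcal E\longrightarrow\begin{cases}\langle v\rangle+\dfrac{\rho}{1-\rho}\,\langle\sqrt v\rangle^2,&\rho<1,\\[3mm]+\infty,&1\le\rho\le1/\pi_+,\\[2mm]\langle v\rangle+\dfrac{\pi_+v_+}{\rho\pi_+-1},&\rho>1/\pi_+.\end{cases}$$

*When $1<\rho<1/\pi_+$, the following also hold.*

*(i) For $\pi$-almost every $v<v_*$, $h(v)\to0$ and $p(v)\to0$. For $\pi$-almost every $v>v_*$, $h(v)\to1$ and $p(v)\to\infty$.*

*(ii) If $\pi$ has no atoms and its support is an interval, then*

$$\frac1\tau\int_0^\tau\mathcal E\,d\tau'\ \ge\ (1-o(1))\,\big(v_*^2A^4\,\tau\big)^{1/3}.$$

*(iii) If $\pi$ has finite support and $\pi(v>v_*)<1/\rho<\pi(v\ge v_*)$, which excludes finitely many values of $\rho$, then*

$$\mathcal E\sim\big(3v_*^2A^4\,\tau\big)^{1/3},\qquad \Big(\frac L2-\mathcal L_*\Big)\,\mathcal E\to v_*A^2.$$

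Thus training reaches the optimal loss, and the last limit shows that the inverse dependence on the loss gap in Theorem 1 is sharp.

*Proof of the limits and of (i).*

*Convergence of the loss.* The number $2\mathcal L_*$ is the minimum of $\langle v(1-h)\rangle$ over all functions $0\le h\le1$ with $\langle h\rangle\le1/\rho$. For $\rho>1$ this follows from the identity (3.1), which also holds for $h$ and $k$. Since $L$ decreases, it suffices to rule out $L\ge2\mathcal L_*+\eta$ for all $\tau$, with $\eta>0$.

Suppose that this inequality holds. We claim that, for some $\delta>0$,

$$\mathcal D\le\delta\quad\Longrightarrow\quad k\ge\delta\ \text{ and }\ \theta\le v_-/2.\tag{5.6}$$

Otherwise, since $k\theta\le\mathcal D$, there are times along which both $\mathcal D$ and $k$ tend to zero. By Helly's selection theorem, we may assume that $\theta\to\theta_\infty$ and that $h$ converges pointwise to a nondecreasing function $h_\infty$.

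Then $\langle h_\infty\rangle=1/\rho$, and $h_\infty\in\{0,1\}$ almost everywhere off the point $\theta_\infty$. So $h_\infty$ is almost everywhere $0$ below some threshold and $1$ above it. Such a function is a minimizer, which contradicts $L\ge2\mathcal L_*+\eta$. This proves (5.6).

By (5.5), $c\lesssim1+\tau$. Hence (5.3) shows that the times at which $\mathcal D>\delta$ have density zero. By monotonicity in $v$, we have $1-h(v_-)\ge L/v_+\ge\eta/v_+$. The derivative

$$\partial_\tau\log s(v_-)=2k\,(1-h(v_-))^2\,(v_--\theta)$$

is therefore bounded below at all times, and exceeds a positive constant on a set of density one. So $s(v_-)$ grows exponentially, which contradicts $s(v_-)\le c\lesssim1+\tau$. We conclude that $L\to2\mathcal L_*$.

*The case $\rho<1$.* Here $L\to0$, so $k\to1/\rho-1>0$ and $\theta\to0$. Eventually $\dot s\ge v_-h(1-h)$, which forces $s\to\infty$ uniformly in $v$. The identity

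$$\partial_\tau s^2=\frac4k\,h^2(v-\theta)\tag{5.7}$$

then gives $s^2\sim4v\tau/k$. Hence $\langle p\rangle\sim\langle v/q\rangle\langle q\rangle/k\to\langle\sqrt v\rangle^2\rho/(1-\rho)$.

*The case $\rho\ge1$.* If $\rho=1$, then $\langle h\rangle\to1$ and $k\to0$. If $\rho>1$, all three terms of (3.1) tend to zero. So $k\to0$, and monotonicity in $v$ gives the limits of $h$ stated in (i). Since $p\le v_+q$, we also have $p\to0$ wherever $h\to0$.

For $\rho>1$ with $\rho\ge1/\pi_+$, we may take $v_*=v_+$. Then $h(v_+)\to1/(\rho\pi_+)$. If $\rho\pi_+>1$, the function $q$ stays bounded, $\theta\to v_+$ and $\langle q\rangle\to\pi_+/(\rho\pi_+-1)$. This gives the third limit.

In all remaining cases, $h\to1$ on a set of positive measure. For almost every $v$ in this set, the set $\{v'\le v:h(v')\ge1/2\}$ eventually has measure at least some $\beta>0$. On it, $h(1-h)=h^2/q\ge1/(4q(v))$. The formula for $\theta$ in (5.4) now gives

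$$p(v)\ge\frac{v_-}{1/q(v)+4k/\beta}\to\infty.$$

By Fatou's lemma, $\mathcal E\to\infty$. This also completes (i). $\square$

### 5.2 Special cases: the rate of divergence

We prove (ii) and (iii). Put $I=\int_0^\tau2k\,d\tau'$ and $J=\int_0^\tau4k^{-1}d\tau'$. Since $k\le1/\rho$, we have $J\to\infty$.

***Continuously distributed noise.*** In this case $v_*$ is an interior point of the support. By monotonicity, the limits of $h$ in (i) hold at every $v\ne v_*$. For $v>v_*$, equation (5.7) gives

$$\frac{s(v)^2}J=v-\frac1J\int\theta\,dJ+o(1).$$

The left side is nonnegative for every such $v$, so $\limsup J^{-1}\int\theta\,dJ\le v_*$. By Fatou's lemma,

$$c\ge(A-o(1))\sqrt J.\tag{5.8}$$

Since $\dot c=\theta\dot I$, we have $c\lesssim1+I$, and so $I\to\infty$. For $v<v_*$, integrating $\partial_\tau\log s=2k(1-h)^2(v-\theta)$ gives

$$\log s(v)=vI-c+o(I).$$

On the other hand $s(v)\le\rho c$ by monotonicity, so $\log s(v)\le o(I)$. Letting $v\uparrow v_*$ yields $c\ge(v_*-o(1))I$.

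Cauchy–Schwarz gives $IJ\ge8\tau^2$. Together with (5.8), this shows that $c^3\ge(8-o(1))\,v_*A^2\tau^2$. By (5.2), $\int_0^\tau\langle p\rangle\,d\tau'=(c(\tau)^2-c(0)^2)/4$, which proves (ii).

***Finitely many levels.*** Let $\pi_*=\pi(\{v_*\})$ and $s_*=s(v_*)$. The strict inequalities in (iii) imply that $h(v_*)$ tends to a limit in $(0,1)$. Hence $ks_*\to q_*\in(0,\infty)$, and (5.4) gives $\theta\to v_*$.

On a level $v>v_*$, equation (5.7) gives

$$s\sim\sqrt{(v-v_*)J},\qquad \dot s\sim\frac{2\sqrt{v-v_*}}{k\sqrt J}.$$

Since $q\to\infty$ on such a level, $k\sqrt J\to\infty$. Also $c\to\infty$, so $I\to\infty$. On a level $v<v_*$ it follows that $s\to0$ and $\dot s=o(k)$. The balance $\langle\dot s\rangle=2k\theta$ therefore reads

$$\pi_*\dot s_*=2k\,(v_*+o(1))-\frac{2\,(A+o(1))}{k\sqrt J}.$$

Put $X=q_*^2\sqrt J/s_*^2$, so that $X\sim k^2\sqrt J$. Since $\dot J/J=4/(kJ)=o(J^{-1/2})$,

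$$\frac d{d\tau}\log X=\frac4{\pi_*q_*\sqrt J}\,\big(A-v_*X+o(1+X)\big).$$

We have $\sqrt J\lesssim c\lesssim1+\tau$, so $\int^\infty J^{-1/2}d\tau=\infty$. It follows that $X\to A/v_*$.

Now $s_*=o(\sqrt J)$, so $c\sim A\sqrt J$ and $k^2c\to A^2/v_*$. Then $\dot c\sim2A\sqrt{v_*/c}$, which integrates to $c^{3/2}\sim3A\sqrt{v_*}\,\tau$. Hence

$$\mathcal E\sim\theta kc\sim A\sqrt{v_*c}\sim\big(3v_*^2A^4\tau\big)^{1/3}.$$

Finally, (3.1) gives $L-2\mathcal L_*\sim A/(k\sqrt J)+v_*k\sim2v_*k$. This proves (iii). $\square$

### 5.3 General initial spectrum

Unbounded growth does not require whitened features.

**Theorem 4.** *Assume (H), that $\pi$ has finite support, and that $1<\rho<1/\pi_+$. For every $E_0$ there is a $T_1$ such that, for all large $N$,*

$$\sup_{t\le T_1N_f}E_{\rm test}[F_t]\ge E_0.$$

*Proof.* Fix $T_1$, and suppose that the conclusion fails for arbitrarily large $N$. By Theorem 2(b), $\mathcal E\le E_0+1$ on $[0,T_1]$ for these $N$, once they are large enough. We will bound $T_1$. All constants below may depend on $E_0$, but not on $T_1$. By (5.2) and (5.3), for $2\le T\le T_1$,

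$$[c](\tau)\lesssim\sqrt{1+\tau},\qquad \int_0^T[g\theta]\,d\tau\lesssim\sqrt T,\qquad \int_0^{T_1}\frac{\mathcal D^2}{\sqrt{1+\tau}}\,d\tau\lesssim1.\tag{5.9}$$

On each noise level, $[s]\lesssim[c]$. We average (4.4), in its logarithmic form, over $a$ and apply Jensen's inequality. On each level this gives

$$\int_0^T(1-h)\big(uk-[g\theta]\big)\,d\tau\lesssim\log T.\tag{5.10}$$

Now average over the levels. Since $\langle(1-h)u\rangle\ge v_-\langle(1-h)^2\rangle\ge v_-(1-1/\rho)^2$, we obtain $\int_0^Tk\,d\tau\lesssim\sqrt T$.

On the top level, $(1-h)|v_+-u|\le\mathcal D/\pi_+$. Thus (5.10) and Cauchy–Schwarz give

$$\int_0^T(1-h(v_+))\,[g(v_+-\theta)]\,d\tau\lesssim\log T+T^{1/4}\Big(\int_0^T\mathcal D^2d\tau\Big)^{1/2}.\tag{5.11}$$

We now bound the left side from below. Its integrand is nonnegative, and $k\lesssim T^{-1/2}$ on at least half of $[0,T]$. Since $d\ge\big(1-\frac{v+\hat p}{v_-(1+\hat q)}\big)_+$, Lemma 2 and Theorem 2(b) imply

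$$\big\langle(1-u/v_-)_+\big\rangle\lesssim\sqrt k+o(1)\qquad(N\to\infty).$$

So there is a constant $T_0$ such that, for $T\ge T_0$ and $N$ large, $u\ge v_-/2$ on every level at those times. Then $1-h=u/(v+p)\gtrsim1$ on every level. Using $[\theta]=\langle hu\rangle$ and (4.2), we find

$$[v_+-\theta]\ge\langle h(v_+-u)\rangle\ge\langle h(1-h)(v_+-v)\rangle\gtrsim\frac1\rho-k-\pi_+\gtrsim1,$$

after increasing $T_0$ if necessary. Since $1/g_a\le1+c_a$, Cauchy–Schwarz gives $[g(v_+-\theta)]\gtrsim T^{-1/2}$ at the same times.

The left side of (5.11) is therefore $\gtrsim\sqrt T$. Increasing $T_0$ once more, we obtain $\int_0^T\mathcal D^2d\tau\gtrsim\sqrt T$ for all $T\in[T_0,T_1]$. Integrate this against $T^{-3/2}dT$ and use the last bound in (5.9). The result is $\log(T_1/T_0)\lesssim1$, which is false for $T_1$ large. $\square$

## 6 Discussion

Under (H), the free dynamics of [1] describes nonlinear features when the noise is homogeneous, once the variance is restored in its slow equation. Its long time behaviour for $\rho>1$ is not stable under small changes of the noise. If the noise level is spread continuously over an interval, however short, the limiting test error from whitened features becomes infinite. The error is very uneven: it tends to the Bayes error on the quiet inputs and diverges on the noisiest fraction $1/\rho$.

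The train error gives no warning of this. The estimate of the test error proposed in [1, Section 3.4] is at most $\rho^2E_{\rm train}/(\rho-1)^2$, and so remains bounded. On the over-parameterized side, learning the noise profile is useful. The limiting excess error is proportional to $\langle\sqrt v\rangle^2$, which is smaller than the value $\langle v\rangle$ obtained for homogeneous noise of the same total power.

The results have the following limits.

- The test error is that of a readout fitted on one batch, as in [1]. By (4.6) and (4.7) the signal remains learned, and the divergence comes entirely from the variance of this readout.
- Theorem 3 takes $N\to\infty$ before $\tau\to\infty$. It implies that large finite systems reach arbitrarily large errors, but does not describe $t\to\infty$ at fixed $N$.
- For continuously distributed noise, we prove only a lower bound on the rate, in time average. For a general initial spectrum, we prove only unboundedness, with finitely many noise levels.
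- The dynamics uses the $L^2$ metric of the ideal network. A given architecture may move more slowly, or be unable to approach $\mathcal L_*$. Theorem 1 constrains it whenever it does approach that value.

The same loss appears in closed-form last layer training [18], and a close relative appears in meta-learning without a validation split [17]. It would be useful to know which architectural constraints keep the leverages spread out while still allowing the fast alignment of the features with the signal.

## References

[1] C. Furtlehner. Free dynamics of feature learning processes. arXiv:2210.10702, 2022.

[2] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.

[3] E. Dobriban, S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018.

[4] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

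[5] D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.

[6] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.

[7] N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.*, 2009.

[8] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.

[9] G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

[10] P. Marion, R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*, 2023.

[11] R. Barboni, G. Peyré, F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. Preprint, 2025.

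[12] D. G. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. Preprint, 2020.

[13] X. Y. Han, V. Papyan, D. L. Donoho. Neural collapse under MSE loss: proximity to and dynamics on the central path. *ICLR*, 2022.

[14] H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. M. Lu, L. Zdeborová, B. Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980, 2024.

[15] S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.

[16] A. Cheng, B. T. Kiani, Y. M. Lu, A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196, 2026.

[17] N. Saunshi, A. Gupta, W. Hu. A representation learning perspective on the importance of train-validation splitting in meta-learning. *ICML*, 2021.

[18] A. Galashov, N. Da Costa, L. Xu, P. Hennig, A. Gretton. Closed-form last layer optimization. arXiv:2510.04606, 2025.

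[19] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 1974.

[20] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 2008.

[21] W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.*, 2007.

[22] F. Benaych-Georges, R. Couillet. Spectral analysis of the Gram matrix of mixture models. *ESAIM Probab. Stat.*, 2016.

## Appendix: Random matrix theory with an input-dependent profile

We prove Lemma 3 by the standard leave-one-out method [20, 21, 22]. Let $S(v)=\operatorname{diag}(s_a(v))$. Until the last step, the features are $\phi_j=\Psi(x_j)$. All estimates are uniform over matrices $M$ of bounded operator norm.

*Quadratic forms.* For $M$ independent of $x_1$,

$$\mathbb E\big|\phi^tM\phi-\operatorname{Tr}MS(v)\big|=o(N).\tag{A.1}$$

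To see this, replace $v$ by the nearest point of a $\delta$-net of $[v_-,v_+]$. By regularity, this costs $O(\delta N)$ in expectation. Apply condition 2 of (H) at each of the finitely many points of the net, sum the errors, and let $\delta\to0$ after $N\to\infty$. This argument needs no independence between $\psi$ and $v$.

*The resolvent.* Removing a sample changes $G$ by a matrix of rank at most one and norm at most one. By the Efron–Stein inequality, $N^{-1}\operatorname{Tr}MG$ has variance $O(1/N)$. Put

$$\bar q(v)=\frac1N\operatorname{Tr}S(v)\,\mathbb EG,\qquad D=\Big\langle\frac S{1+\bar q}\Big\rangle,\qquad \bar G=(\mathbb I+D)^{-1}.$$

By (A.1), $\mathbb E|\hat q-\bar q(v)|\to0$. We have $\bar G-G^+=G^+(Y^tY-D)\bar G$ and $G^+\phi=G\phi/(1+\hat q)$. By exchangeability,

$$\frac1N\mathbb E\operatorname{Tr}M(\bar G-G^+)=\mathbb E\frac{\phi^t\bar GMG\phi}{N(1+\hat q)}-\frac1N\mathbb E\operatorname{Tr}\bar GMG^+D=o(1),$$

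where the last step uses (A.1) and the rank-one bound on $G-G^+$.

Taking $M=S(v)$ shows that the diagonal of $\bar G$ solves (4.1) up to an error $o(1)$ in the sup norm. Since (4.1) is a uniform contraction, $\|\bar G-\operatorname{diag}(g)\|\to0$. Thus

$$\mathbb E\big|\operatorname{Tr}M\big(G-\operatorname{diag}(g)\big)\big|=o(N).\tag{A.2}$$

*The variance term.* Apply (A.2) to the profile $(1+\varepsilon v)s_a(v)$, with $\varepsilon>0$ small. Its resolvent is $G-\varepsilon GBG+O(\varepsilon^2)$ in operator norm, because $\|G^{1/2}BG^{1/2}\|\le v_+$.

The contraction in (4.1) has first and second derivatives in $(\log g,\varepsilon)$ that are bounded in the sup norm, uniformly in $N$. Its fixed point is therefore $g_a-\varepsilon b_a+O(\varepsilon^2)$. Differentiating (4.1) gives

$$b_a=g_a^2\Big\langle\frac{s_a\,(v+[sb])}{(1+q)^2}\Big\rangle.$$

By uniqueness in (4.2), $b_a=g_a\theta_a$. Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain

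$$\mathbb E\big|\operatorname{Tr}M\big(GBG-\operatorname{diag}(g\theta)\big)\big|=o(N).\tag{A.3}$$

Equations (A.1)–(A.3) give $\mathbb E|\hat q-q(v)|+\mathbb E|\hat p-p(v)|\to0$ for the feature map $\Psi$.

*The velocity.* The two scalar coefficients in the expression (2.7) for $V$ are bounded, since $\hat p\le v_+\hat q$. By condition 1 of (H), $|\phi|^2/N$ is bounded in $L^2$. We may therefore replace $\hat q,\hat p$ by $q(v),p(v)$, at a cost $o(\sqrt N)$ in $L^2$. The remaining conditional expectations are $(\mathbb EG)\phi$ and $(\mathbb E\,GBG)\phi$.

Let $M=\mathbb EG-\operatorname{diag}(g)$. By (A.2), $\operatorname{Tr}M^2=o(N)$, and then (A.1) gives $\mathbb E|M\phi|^2=o(N)$. The same argument applies to $GBG$, using (A.3). Hence $\|V[\Psi]-\Gamma\Psi\|=o(\sqrt N)$.

*Nearby feature maps.* Let $M$ stand for $G$ or $GBG$. Let $M',\phi'$ be the corresponding quantities for $F$, on the same inputs. The proof of Lemma 1 shows that $M,M'$ are bounded and that $\mathbb E\|M'-M\|_{\rm Fr}^2\lesssim\|F-\Psi\|^2=o(N)$. By (A.1), $\mathbb E|(M'-M)\phi|^2=o(N)$. Finally,

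$$\big|\phi'^tM'\phi'-\phi^tM\phi\big|\lesssim|\phi'-\phi|\,\big(|\phi'|+|\phi|\big)+|\phi|\,\big|(M'-M)\phi\big|,$$

and the right side has expectation $o(N)$ by Cauchy–Schwarz. $\square$
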